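\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bPi}{\mathbf{\Pi}}\newcommand{\bTh}{\mathbf{\Theta}}
\newcommand{\bth}{\bm{\theta}}\newcommand{\ev}{\mathbf{e}}\newcommand{\ones}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}\newcommand{\xv}{\mathbf{x}}
\newcommand{\zv}{\mathbf{z}}\newcommand{\hv}{\mathbf{h}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cL}{\mathcal{L}}
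\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{Noise Reduction without Separation in\\
Mixed-Membership Stochastic Block Models:\\
the Role of Zero Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mixed-Membership Stochastic Block Model (MMSB) is a standard description of networks with overlapping communities. Noskov and Panov showed that $m$ pure nodes per community reduce the error of estimating the community matrix $\bB$ by a factor $\sqrt m$, provided that only $O(\sqrt m)$ other nodes are nearly pure. We find the minimax error, up to logarithms, for every number of nearly pure nodes. It depends on where the zeros of $\bB$ are. If the zero set of one row is contained in that of another, then $\sqrt m$ is the exact threshold, and without separation many pure nodes are no better than one. Otherwise, apart from one exceptional $2\times2$ pattern, the error without any separation is $\min\{\sqrt{\rho/n},1/m\}$, where $n$ is the number of nodes and $\rho$ is the sparsity parameter. The results extend to small nonzero entries. For diagonal $\bB$ we also treat unequal numbers of pure nodes: in a dense graph where one community has a single pure node and the others have linearly many, the rate is $n^{-3/4}$. Polynomial-time estimators match all our lower bounds up to logarithms.
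\end{abstract}

\section{Introduction}
Groups in social and biological networks tend to overlap, and a model of such a network has to let a node divide itself between several groups. The Mixed-Membership Stochastic Block Model (MMSB; \cite{ABFX}) does this by giving each node $i\in[n]$ a probability vector $\bth_i\in\mathbb R^K$. Relations between the $K$ communities are encoded by a symmetric matrix $\bB\in[0,\rho]^{K\times K}$, where $\rho\le1$ controls sparsity. One observes a symmetric matrix $\bA$ with independent entries
\[
 \bA_{ij}\sim \mathrm{Bern}(\bP_{ij}),\quad 1\le i\le j\le n,\qquad \bP=\bTh\bB\bTh^\T,
\]
where $\bTh$ has rows $\bth_i^\T$. A node is \emph{pure} if $\bth_i$ is a standard basis vector, and we write $\cP_k=\{i:\bth_i=\ev_k\}$. We fix $K\ge2$ and study the estimation of $\bB$ in the loss
\[
 \cL(\widehat\bB,\bB)=\min_{\bPi}\|\widehat\bB-\bPi\bB\bPi^\T\|_{\mathrm F},
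\]
where $\bPi$ runs over permutation matrices.

\paragraph{Related works}
Spectral algorithms such as SPOC~\cite{PSU}, SPACL~\cite{MSC21} and Mixed-SCORE~\cite{JKL} embed the nodes into a noisy simplex and look for its vertices. With one pure node per community, this approach estimates $\bB$ with error $\sqrt{\rho/n}$ up to logarithms. GeoNMF~\cite{MSC17} is designed for diagonal $\bB$, and its guarantee in dense graphs is also of order $n^{-1/2}$. Lower bounds for memberships and for the degree-corrected model appear in~\cite{JK,JF}. Vertex hunting with local averaging is studied in~\cite{BK,JKMTW}.

Our starting point is the work of Noskov and Panov~\cite{NP}. For $m\asymp n^\alpha$ pure nodes per community, their algorithm SPOC++ has error $\sqrt{\rho\log n/(nm)}$, and they prove a lower bound of order $\sqrt{\rho/(nm)}$. The upper bound rests on a separation assumption, their Condition~5: only $O(n^{\alpha/2})$ non-pure nodes lie within distance $O(\sqrt{\log n/(n\rho)})$ of a vertex. Their lower bounds do not show whether this is needed. Zero entries of $\bB$ enter their analysis as a technical obstacle. They can make the covariance matrix in the test for pure nodes degenerate, and SPOC++ regularizes it.

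The closest result on removing separation concerns Gaussian sequences. Carpentier, Delattre, Roquain and Verzelen~\cite{CDRV} estimate the smallest of a collection of normal means when $m$ means equal the minimum and $N$ exceed it. They find that the rate $m^{-1/2}$ is attainable exactly when $N=O(\sqrt m)$. Their lower bound uses moment matching and Chebyshev polynomials, following~\cite{LNS} (see also~\cite{WY}), and so do ours.

\paragraph{Contributions}
We determine how far the separation assumption can be relaxed and what is lost beyond that point. The answer is governed by a combinatorial property of the zeros of $\bB$.

\begin{definition}
A \emph{pattern} is a set $Z\subset[K]^2$, possibly empty, that is the set of zero entries of some invertible symmetric nonnegative matrix. Put $Z_k=\{l:(k,l)\in Z\}$. The pattern is \emph{Sperner} if $Z_k\not\subseteq Z_{k'}$ for all $k\ne k'$.
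\end{definition}

Diagonal matrices have Sperner patterns. So do matrices that vanish exactly on the diagonal, and rings of $K\ge4$ communities, each linked to itself and its two neighbors. Positive matrices do not, nor do models with a core community linked to all communities.

Suppose that each community has at least $m$ pure and at most $N$ nearly pure nodes, and that the entries of $\bB$ on $Z$ are at most $q$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to logarithms and apart from one $2\times2$ pattern, the minimax error is
\begin{equation}\label{eq:rate}
 \varphi=\sqrt{\frac{\rho}{nm}}+\min\Bigl\{1,\frac Nm\Bigr\}\,\psi,
 \qquad
 \psi=\begin{cases}
 \min\Bigl\{\sqrt{\dfrac\rho n},\ \sqrt{\dfrac qm}+\dfrac1m\Bigr\}, & Z\text{ is Sperner},\\[3mm]
 \sqrt{\dfrac\rho n}, & \text{otherwise}.
 \end{cases}
\end{equation}
For $\rho=1$, $q=0$, $m\asymp n^\alpha$ with $\alpha>0$, and $N\asymp n^\beta$, this reads as follows.
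\begin{center}
\begin{tabular}{l|c|c}
 & the rate $n^{-(1+\alpha)/2}$ holds iff & rate without separation\\ \hline
 not Sperner & $\beta\le\alpha/2$ & $n^{-1/2}$\\
 Sperner, $\alpha\le1/2$ & $\beta\le\alpha/2$ & $n^{-1/2}$\\
 Sperner, $\alpha\ge1/2$ & $\beta\le(3\alpha-1)/2$ & $n^{-\alpha}$
\end{tabular}
\end{center}
The first line is the network counterpart of~\cite{CDRV}, and it shows that the exponent $\alpha/2$ of~\cite{NP} cannot be raised in general. The last line comes from the vanishing variance of rare edges and has no counterpart under noise of constant variance. At $\alpha=1$ it says that no separation is needed at all.

Theorem~\ref{thm:diag} treats diagonal $\bB$ with $m_1\le\dots\le m_K$ pure nodes and no separation. The minimax rate is then, up to logarithms,
\begin{equation}\label{eq:diagrate}
 \frac1{\sqrt{M_1M_2}},\qquad M_k=\max\{m_k,\sqrt{n/\rho}\}.
\end{equation}
Thus pure nodes of one community can partly replace those of another.

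Section~\ref{sec:algo} describes the estimator. Section~\ref{sec:guar} states the upper and lower bounds, and Section~\ref{sec:disc} discusses their scope. The remaining proofs are in the Appendix.

\section{Beyond spectral selection of pure nodes}\label{sec:algo}
Put $\delta_n=\sqrt{\log n/(n\rho)}$. For nonempty $S,S'\subset[n]$, let $\bar A(S,S')$ and $\bar P(S,S')$ be the averages of $\bA_{ij}$ and $\bP_{ij}$ over $S\times S'$; we write $i$ for $\{i\}$. Let $\bth(S)$ be the average of $\bth_i$ over $S$, so that $\bar P(S,S')=\bth(S)^\T\bB\,\bth(S')$. One run of the estimator uses a partition $[n]=V_0\cup V_1\cup V_2$. The constants $\kappa_1,C_1,C_2$ below are fixed in the proofs.

\subsection{Spectral pilot}\label{sec:pilot}
This step is standard; the splitting of nodes is as in~\cite{MSC17}. Let the columns of $\widehat\bU$ be the $K$ eigenvectors of $\bA[V_0,V_0]$ with the largest absolute eigenvalues. Obtain $\widetilde\bU$ by projecting each row of $\widehat\bU$ onto the ball of radius $(\kappa_1n)^{-1/2}$. For $i\notin V_0$ put $\bX_i=\bA[i,V_0]\widetilde\bU$. The Successive Projections Algorithm (SPA) picks $K$ of these rows, which form a matrix $\widehat\bF$. We set
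\begin{equation}\label{eq:cand}
 \widehat\bth_i^\T=\bX_i\widehat\bF^{-1},\qquad
 \cC_k=\{i\notin V_0:\|\widehat\bth_i-\ev_k\|_1\le C_1\delta_n\}.
\end{equation}
The candidate set $\cC_k$ contains the pure nodes of community $k$ outside $V_0$. It may also contain many more nodes at distance of order $\delta_n$ from $\ev_k$, and these bias any average.

\subsection{Denoising via absent edges}
Suppose that $\bB_{kl}=0$. A pure node of community $k$ has no edge to $\cP_l$. A node with weight $x$ on a community linked to $l$ has about $m\rho x$ such edges. So $\cP_l$ detects impurities of size $1/(m\rho)$, which is below $(n\rho)^{-1/2}$ once $m>\sqrt{n/\rho}$. We do not know $\cP_l$, but Algorithm~\ref{alg:ref} finds a substitute by letting two sets purify each other. Alternating searches of this kind are familiar from biclustering~\cite{SWPN}.

\begin{algorithm}[ht]
\caption{Reference set for a pair $(k,l)$}\label{alg:ref}
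\begin{algorithmic}[1]
\Require Candidate sets $\cC_k,\cC_l$, size $s$
\Ensure A set $S_{kl}\subset\cC_l\cap V_1$ of size $s$
\State Let $S^0$ consist of any $s$ nodes of $\cC_l\cap V_1$
\For{$t=1,\dots,2\lceil\log_2n\rceil$}
 \State Let $S^t$ consist of $s$ nodes $i$ with the smallest $\bar A(i,S^{t-1})$, taken from $\cC_k\cap V_1$ for odd $t$ and from $\cC_l\cap V_1$ for even $t$
\EndFor
\State \Return the last set $S^t$
\end{algorithmic}
\end{algorithm}

Given the reference sets, put $\lambda=s^{-1}\log n$ and $\tau=\sqrt{q\lambda}+\lambda$. We score the nodes $i\in\cC_k\cap V_2$ and keep those with a nearly minimal score:
\begin{equation}\label{eq:filter}
 D_k(i)=\sum_{l\in Z_k}\bar A(i,S_{kl}),\qquad
 \cF_k=\Bigl\{i\in\cC_k\cap V_2: D_k(i)\le\min_{j\in\cC_k\cap V_2}D_k(j)+2C_2\tau\Bigr\}.
\end{equation}

\subsection{Estimation of $\bB$ from the selected nodes}
Let $\bY\in\mathbb R^{n\times K}$ have rows $\widehat\bth_i^\T/n$ for $i\in V_2$ and zero rows elsewhere. For nonempty $\cF_1,\dots,\cF_K\subset V_2$, let $\hv_k$ be the indicator vector of $\cF_k$ divided by $|\cF_k|$. We use the Nystr\"om formula~\cite{WS}
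\begin{equation}\label{eq:nystrom}
 \widehat\bB_{kl}=\hv_k^\T\bA\bY\,(\bY^\T\bA\bY)^{-1}\,\bY^\T\bA\hv_l .
\end{equation}

\subsection{Resulting algorithm}
A partition may leave $V_2$ with too few pure nodes. Algorithm~\ref{alg:main} therefore makes $J=2K+1$ runs and combines them by the median rule of~\cite{NY}. A run in which some step is undefined returns the zero matrix.

\begin{algorithm}[ht]
\caption{Estimation of $\bB$}\label{alg:main}
\begin{algorithmic}[1]
\Require Adjacency matrix $\bA$, parameters $K,\rho,m,q$
\State Put each node independently and uniformly into one of $2J$ bins $U_{t,0},U_{t,1}$, $t\in[J]$
\For{$t=1,\dots,J$}
 \State Set $V_0=U_{t,0}$, $V_1=U_{t,1}$, $V_2=[n]\setminus(V_0\cup V_1)$ and compute~\eqref{eq:cand}
 \State Compute $\widehat\bB^{(t)}$ by~\eqref{eq:nystrom} with $\cF_k=\cC_k\cap V_2$\label{line:prelim}
 \State Let $\widehat Z$ be the set of positions where $\widehat\bB^{(t)}$ is below $\kappa\rho/2$, with $\kappa$ from Condition~\ref{cond:B}
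 \If{$\widehat Z$ is Sperner and $m\ge\sqrt{n/\rho}$}
  \State Run Algorithm~\ref{alg:ref} with $s=\lceil m/(4J)\rceil$ for every $(k,l)\in\widehat Z$
  \State Recompute $\widehat\bB^{(t)}$ by~\eqref{eq:nystrom} with the sets~\eqref{eq:filter}, using $\widehat Z$ for $Z$
 \EndIf
\EndFor
\State \Return the $\widehat\bB^{(t)}$ that minimizes the median of $\cL(\widehat\bB^{(t)},\widehat\bB^{(t')})$ over $t'\in[J]$
\end{algorithmic}
\end{algorithm}

\section{Provable guarantees}\label{sec:guar}

\subsection{Sketch of the proof of the upper bound}
\textbf{Step 1. Additivity.} For any $\bth,\bth'$,
\begin{equation}\label{eq:additive}
 \bth^\T\bB\bth'=\bth^\T\bB\ev_l+\ev_k^\T\bB\bth'-\bB_{kl}+(\bth-\ev_k)^\T\bB(\bth'-\ev_l).
\end{equation}
On $\cC_k\times\cC_l$ the last term is $O(\rho\delta_n^2)=O(n^{-1}\log n)$, so the impurities of the two endpoints contribute additively.

\textbf{Step 2. Contraction.} By additivity, the impurity of $S^{t-1}$ shifts the mean of $\bar A(i,S^{t-1})$ equally for all candidates $i$. It affects their ranking only through the noise. As a result, each step of Algorithm~\ref{alg:ref} halves the impurity until it reaches the noise floor.

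\textbf{Step 3. Selection.} For a Sperner pattern, every community $k'\ne k$ is linked to some $l\in Z_k$. Hence $D_k$ detects every direction in which a node can leave $\ev_k$.

\subsection{Main result}
Fix a pattern $Z$ and constants $\kappa,R>0$. The parameters $m\ge1$, $N\ge0$, $\rho$ and $q$ may depend on $n$.

\begin{condition}\label{cond:B}
We have $\bB_{kl}\le q$ on $Z$ and $\kappa\rho\le\bB_{kl}\le\rho$ outside $Z$. Moreover, $\sigma_{\min}(\bB)\ge\kappa\rho$.
\end{condition}

\begin{condition}\label{cond:Theta}
We have $\lambda_K(\bTh^\T\bTh)\ge\kappa n$ and $|\cP_k|\ge m$ for all $k$.
\end{condition}

\begin{condition}\label{cond:sep}
For each $k$, at most $N$ nodes $j\notin\cP_k$ satisfy $\|\bth_j-\ev_k\|_1\le R\delta_n$.
\end{condition}

The bound on $\sigma_{\min}(\bB)$ and Condition~\ref{cond:Theta} correspond to Conditions~1 and~4 of~\cite{NP}. Their Condition~5 corresponds to $N=O(\sqrt m)$, while $N=n$ imposes no separation. We do not need their eigenvalue gap, and we replace their polynomial lower bound on $\rho$ by the first inequality in
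\begin{equation}\label{eq:range}
 n\rho\ge C_0\log n,\qquad 0\le q\le c_0\rho .
\end{equation}

\begin{theorem}\label{thm:upper}
For each $\varepsilon>0$ there are positive constants $C,C_0,c_0,R_0$, depending only on $K,\kappa,\varepsilon$, with the following property. Under~\eqref{eq:range} and Conditions~\ref{cond:B}--\ref{cond:sep} with $R\ge R_0$, the output of Algorithm~\ref{alg:main} satisfies
\[
 \PP\bigl(\cL(\widehat\bB,\bB)>C\varphi\log n\bigr)\le n^{-\varepsilon},
\]
where $\varphi$ is given by~\eqref{eq:rate}.
\end{theorem}

Exact zeros are not required for a gain. For a Sperner pattern, $\psi\ll\sqrt{\rho/n}$ as soon as $m\gg\sqrt{n/\rho}$ and $q/\rho\ll m/n$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof1}
In the proofs of upper bounds, ``with high probability'' (w.h.p.) means with probability at least $1-n^{-\varepsilon-1}$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $K,\kappa,\varepsilon$. We take $c_0=\kappa/(2K)$, and $C_0$ so large that $n$ is large and $\delta_n$ is small.

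Put $\kappa_1=\kappa/(4J)$, and let $\bTh_0,\bTh_2$ consist of the rows of $\bTh$ in $V_0,V_2$. By the Hoeffding and Chernoff inequalities, w.h.p.\ every run satisfies
\begin{equation}\label{eq:split}
 \lambda_K(\bTh_0^\T\bTh_0),\ \lambda_K(\bTh_2^\T\bTh_2)\ge\kappa_1n,\qquad
 |\cP_k\cap V_1|\ge\frac{|\cP_k|}{4J}\quad\text{whenever }|\cP_k|\ge\sqrt n .
\end{equation}
We condition on such bins. Call a run \emph{good} if $|\cP_k\cap V_2|\ge|\cP_k|/2$ for all $k$. The sets $V_0\cup V_1$ of different runs are disjoint, so each $k$ spoils at most one run. Thus at least $K+1$ runs are good.

Fix a good run. By Lemma~\ref{lem:pilot}, w.h.p.\ and after relabeling the communities,
\begin{equation}\label{eq:candprop}
 \cP_k\setminus V_0\subset\cC_k,\qquad \|\bth_i-\ev_k\|_1\le2C_1\delta_n\quad\text{for } i\in\cC_k .
\end{equation}
Suppose that $\cP_k\cap V_2\subset\cF_k\subset\cC_k\cap V_2$ for all $k$, and that these sets are chosen without the edges inside $V_2$. Take $R_0=2C_1$. By Condition~\ref{cond:sep}, the fraction of non-pure nodes in $\cF_k$ is at most $\min\{1,2N/m\}$. Since
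$|\bth^\T\bB\bth'-\bB_{kl}|\le\rho\|\bth-\ev_k\|_1+\rho\|\bth'-\ev_l\|_1$ for probability vectors, Lemma~\ref{lem:nystrom} gives w.h.p.
\begin{equation}\label{eq:master}
 \|\widehat\bB-\bB\|_{\mathrm F}\lesssim\sqrt{\frac{\rho\log n}{nm}}
 +\min\Bigl\{1,\frac Nm\Bigr\}\max_k\max_{i\in\cF_k}\rho\|\bth_i-\ev_k\|_1 .
\end{equation}
By~\eqref{eq:candprop}, the maximum is $O(\rho\delta_n)=O(\sqrt{\rho\log n/n})$. In particular, the estimate in line~\ref{line:prelim} has error $O(\rho\delta_n)$, so $\widehat Z=Z$ w.h.p. We may therefore analyze the run as if $Z$ were given.

If $Z$ is not Sperner or $m<\sqrt{n/\rho}$, then $\psi=\sqrt{\rho/n}$ and~\eqref{eq:master} is $O(\varphi\log n)$. Otherwise $m\ge\sqrt n$, and by~\eqref{eq:split} each $\cP_k\cap V_1$ has at least $s$ nodes. Lemma~\ref{lem:filter} then shows that~\eqref{eq:master} applies to the sets~\eqref{eq:filter}, and that the maximum is also $O(\tau)$. As $\min\{\rho\delta_n,\tau\}\lesssim\psi\log n$, the error is again $O(\varphi\log n)$.

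Finally, suppose that all good runs have error at most $\Delta$. For a good run the median in the last line of Algorithm~\ref{alg:main} is at most $2\Delta$. So the output is within $2\Delta$ of $K+1$ of the estimates, one of which comes from a good run. Its error is at most $3\Delta$. \qed

\subsection{Lower bound}
Call the pattern $\{(1,1),(2,2)\}$ with $K=2$ \emph{exceptional}. For this pattern and $q=0$, the only unknown is $\bB_{12}=2/(\ones^\T\bB^{-1}\ones)$, and Lemma~\ref{lem:nystrom} estimates it with error $\sqrt{\rho\log n}/n$ whatever $m$ and $N$ are. For every other pattern, Theorem~\ref{thm:upper} is optimal up to logarithms, even when the pattern is known.

\begin{theorem}\label{thm:lower}
Let $Z$ be a pattern that is not exceptional, and let $R>0$. There are positive constants $c,c_0,C_0,\kappa_0$, depending only on $K,Z,R$, such that for $\kappa\le\kappa_0$, $1\le m\le n/(8K)$ and $N\ge0$, under~\eqref{eq:range},
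\[
 \inf_{\widehat\bB}\ \sup_{(\bTh,\bB)}\
 \PP\Biggl(\cL(\widehat\bB,\bB)\ge c\sqrt{\frac{\rho}{nm}}+c\min\Bigl\{1,\frac Nm\Bigr\}\frac{\psi}{\log^{3/2}(2m)}\Biggr)\ge\frac14 .
\]
The supremum is over all models that satisfy Conditions~\ref{cond:B}--\ref{cond:sep}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It first moves all pure nodes slightly into the simplex in a way that cannot be detected. This leaves room to tilt the simplex around the nodes while keeping the entries of $\bB$ on $Z$ fixed.

\subsection{Unequal numbers of pure nodes}
For $1\le m_1\le\dots\le m_K$, let $\mathcal D$ be the class of models in which $\bB$ is diagonal with diagonal entries in $[\kappa\rho,\rho]$, $\lambda_K(\bTh^\T\bTh)\ge\kappa n$, and $|\cP_k|\ge m_k$ for all $k$. No separation is assumed. Recall $M_k$ from~\eqref{eq:diagrate}.

\begin{theorem}\label{thm:diag}
Let $\varepsilon>0$ and $n\rho\ge C_0\log n$, where $C_0=C_0(K,\kappa,\varepsilon)$ is large enough.
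\begin{enumerate}
\item[(i)] There are a polynomial-time estimator and a constant $C=C(K,\kappa,\varepsilon)$ such that
\[
 \sup_{\mathcal D}\PP\Bigl(\cL(\widehat\bB,\bB)>\frac{C\log n}{\sqrt{M_1M_2}}\Bigr)\le n^{-\varepsilon}.
\]
\item[(ii)] There are $c,\kappa_0>0$, depending only on $K$, such that for $\kappa\le\kappa_0$ and $m_K\le n/(8K)$,
\[
 \inf_{\widehat\bB}\sup_{\mathcal D}\PP\Bigl(\cL(\widehat\bB,\bB)\ge\frac{c}{\sqrt{M_1M_2}\,\log^3(2m_2)}\Bigr)\ge\frac14 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:diag}. For $\rho=1$, $m_1=1$ and $m_2\asymp n$ the rate is $n^{-3/4}$, although the first community may have just one pure node.

\section{Discussion}\label{sec:disc}
When pure nodes are not separated from the rest, they give a polynomial gain in estimating $\bB$ only through the edges they lack. Apart from the exceptional pattern, this requires that the zero sets of the rows of $\bB$ be pairwise incomparable and that there be more than $\sqrt{n/\rho}$ pure nodes per community. The degenerate variances that complicate spectral tests are the source of the gain.

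Our upper and lower bounds differ by logarithmic factors, and we do not track the dependence on $K$. The estimators take $\rho$, $q$ and lower bounds on the numbers of pure nodes as input, and their tuning constants are theoretical. For unequal numbers of pure nodes we have settled only the diagonal pattern.

\appendix

\section{Proofs for Theorem~\ref{thm:upper}}\label{app:upper}
We work in a good run that satisfies~\eqref{eq:split}. The four stages use disjoint sets of edges. The pilot uses edges that touch $V_0$, Algorithm~\ref{alg:ref} those inside $V_1$, the scores those between $V_1$ and $V_2$, and~\eqref{eq:nystrom} those inside $V_2$. At each stage we condition on the edges of the earlier ones. The external tools are stated in Appendix~\ref{app:tools}.

\subsection{Accuracy of the pilot}
\begin{lemma}\label{lem:pilot}
There is a constant $C_1$ such that w.h.p., after relabeling the communities, $\|\widehat\bth_i-\bth_i\|_1\le C_1\delta_n$ for all $i\notin V_0$.
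\end{lemma}
\begin{proof}
The matrix $\bP[V_0,V_0]=\bTh_0\bB\bTh_0^\T$ has rank $K$, and its nonzero singular values are at least $\kappa\kappa_1n\rho$. Let $\bU$ hold the corresponding eigenvectors. By Lemma~\ref{lem:spectral}, w.h.p.\ $\|\widehat\bU-\bU\bO\|_{\mathrm F}\lesssim(n\rho)^{-1/2}$ for some orthogonal $\bO$. Since $\bU\bU^\T=\bTh_0(\bTh_0^\T\bTh_0)^{-1}\bTh_0^\T$, the rows of $\bU\bO$ have norm at most $(\kappa_1n)^{-1/2}$. Projection onto a ball is nonexpansive, so $\|\widetilde\bU-\bU\bO\|_{\mathrm F}\lesssim(n\rho)^{-1/2}$ as well.

The singular values of $\bTh_0^\T\bU\bO$ are those of $\bTh_0$ and lie in $[\sqrt{\kappa_1n},\sqrt n]$. Hence all singular values of $\bF=\bB\bTh_0^\T\widetilde\bU$ are of order $\rho\sqrt n$. Given $\widetilde\bU$, the row $\bX_i$ has mean $\bth_i^\T\bF$. By~\eqref{eq:B1}, w.h.p.
\[
 \max_{i\notin V_0}\|\bX_i-\bth_i^\T\bF\|_2\lesssim\sqrt{\rho\log n}+\frac{\log n}{\sqrt n}\lesssim\delta_n\,\rho\sqrt n .
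\]
The run is good, so every community has a pure node outside $V_0$. Lemma~\ref{lem:spa} gives $\|\widehat\bF-\bF\|\lesssim\delta_n\rho\sqrt n$ after relabeling. Then $\|\widehat\bF^{-1}\|\lesssim(\rho\sqrt n)^{-1}$, and the claim follows from
$\widehat\bth_i^\T-\bth_i^\T=\bigl[(\bX_i-\bth_i^\T\bF)+\bth_i^\T(\bF-\widehat\bF)\bigr]\widehat\bF^{-1}$.
\end{proof}

This proves~\eqref{eq:candprop}. Together with~\eqref{eq:additive}, it gives for all nonempty $S\subset\cC_k$ and $S'\subset\cC_l$
\begin{equation}\label{eq:add2}
 \bar P(S,S')=\bth(S)^\T\bB\ev_l+\ev_k^\T\bB\,\bth(S')-\bB_{kl}+O(n^{-1}\log n).
\end{equation}

\subsection{Reference sets}
\begin{lemma}\label{lem:ref}
Suppose that $\bB_{kl}\le q$, where $k=l$ is allowed, and that $\cP_k\cap V_1$ and $\cP_l\cap V_1$ have at least $s$ nodes each. Then w.h.p.\ $\ev_k^\T\bB\,\bth(S_{kl})\lesssim q+\lambda$, where $\lambda=s^{-1}\log n$.
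\end{lemma}
\begin{proof}
There are at most $n^{2s}$ pairs of $s$-element sets $S,S'\subset V_1$. By~\eqref{eq:B2} with $x\asymp s\log n$, w.h.p.\ all of them satisfy
\[
 |\bar A(S,S')-\bar P(S,S')|\le\tfrac15\bar P(S,S')+O(\lambda).
\]
Put $u_t=\ev_k^\T\bB\,\bth(S^t)$ for even $t$ and $u_t=\ev_l^\T\bB\,\bth(S^t)$ for odd $t$. Let $S^*\subset V_1$ consist of $s$ pure nodes of the community from whose candidates $S^{t+1}$ is chosen. Then $\bar P(S^*,S^t)=u_t$ and $\bar A(S^{t+1},S^t)\le\bar A(S^*,S^t)$. Therefore
\[
 \bar P(S^{t+1},S^t)\le\tfrac32u_t+O(\lambda).
\]
On the other hand, \eqref{eq:add2} gives $\bar P(S^{t+1},S^t)\ge u_{t+1}+u_t-q-O(\lambda)$. Thus
\[
 u_{t+1}\le\tfrac12u_t+q+O(\lambda).
\]
Since $u_0\le1$, at the last step $u_t\le n^{-2}+2q+O(\lambda)$.
\end{proof}

\subsection{Selection of nodes}
\begin{lemma}\label{lem:filter}
Let $Z$ be Sperner and $|\cP_k\cap V_1|\ge s$ for all $k$. For a suitable constant $C_2$, w.h.p.\ the sets~\eqref{eq:filter} satisfy $\cP_k\cap V_2\subset\cF_k$ and $\rho\|\bth_i-\ev_k\|_1\lesssim\tau$ for all $i\in\cF_k$.
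\end{lemma}
\begin{proof}
Fix $k$ and put $g_i=\sum_{l\in Z_k}(\bth_i-\ev_k)^\T\bB\ev_l$. For each $k'\ne k$ there is $l\in Z_k\setminus Z_{k'}$, and $\bB_{k'l}\ge\kappa\rho$ for this $l$. Hence
\begin{equation}\label{eq:sperner}
 g_i=\sum_{k'\ne k}\theta_{ik'}\sum_{l\in Z_k}(\bB_{k'l}-\bB_{kl})
 \ge(\kappa\rho-Kq)(1-\theta_{ik})\ge\frac{\kappa\rho}4\|\bth_i-\ev_k\|_1 .
\end{equation}
By Lemma~\ref{lem:ref}, $d:=\sum_{l\in Z_k}\ev_k^\T\bB\,\bth(S_{kl})\lesssim q+\lambda$. By~\eqref{eq:add2}, the conditional mean of $D_k(i)$ is $d+g_i+O(\lambda)$. Apply~\eqref{eq:B2} with $x\asymp\log n$ to each summand of $D_k(i)$. W.h.p., for all $i\in\cC_k\cap V_2$,
\[
 |D_k(i)-d-g_i|\le O\bigl(\sqrt{(q+\lambda+g_i)\lambda}\bigr)\le\tfrac12g_i+C_2\tau ,
\]
which defines $C_2$. So all scores are at least $d-C_2\tau$. Pure nodes have $g_i=0$ and scores at most $d+C_2\tau$, so they belong to $\cF_k$. As $V_2$ contains a pure node of community $k$, every $i\in\cF_k$ satisfies $d+g_i/2-C_2\tau\le D_k(i)\le d+3C_2\tau$. Thus $g_i\le8C_2\tau$, and~\eqref{eq:sperner} finishes the proof.
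\end{proof}

\subsection{Averaging over the selected nodes}
\begin{lemma}\label{lem:nystrom}
Let the nonempty sets $\cF_k\subset V_2$ be chosen without the edges inside $V_2$. Put $\widehat\omega=\ones^\T\bY(\bY^\T\bA\bY)^{-1}\bY^\T\ones$. Then w.h.p.
\[
 \bigl|\widehat\bB_{kl}-\bar P(\cF_k,\cF_l)\bigr|\lesssim\sqrt{\frac{\rho\log n}{n\min\{|\cF_k|,|\cF_l|\}}},
 \qquad
 \rho^2\bigl|\widehat\omega-\ones^\T\bB^{-1}\ones\bigr|\lesssim\frac{\sqrt{\rho\log n}}n .
\]
\end{lemma}
\begin{proof}
Put $\bQ=\bTh^\T\bY$. By Lemma~\ref{lem:pilot}, $\|\bQ-\bTh_2^\T\bTh_2/n\|\le C_1\delta_n$, so the singular values of $\bQ$ lie in $[\kappa_1/2,2]$. We have
\[
 \hv_k^\T\bP\bY=\bth(\cF_k)^\T\bB\bQ,\qquad \bY^\T\bP\bY=\bQ^\T\bB\bQ,\qquad \bY^\T\ones=\bQ^\T\ones,
\]
the last because the rows of $\bTh$ sum to one. So with $\bP$ in place of $\bA$, the two estimates equal $\bar P(\cF_k,\cF_l)$ and $\ones^\T\bB^{-1}\ones$ exactly. Moreover, $\|\hv_k^\T\bP\bY\|\lesssim\rho$ and $\|(\bY^\T\bP\bY)^{-1}\|\lesssim1/\rho$. The entries of $\bY$ are at most $2/n$ in absolute value. Hence~\eqref{eq:B1} and $n\rho\ge\log n$ give w.h.p.
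\[
 \|\hv_k^\T(\bA-\bP)\bY\|\lesssim\sqrt{\frac{\rho\log n}{n|\cF_k|}},\qquad
 \|\bY^\T(\bA-\bP)\bY\|\lesssim\frac{\sqrt{\rho\log n}}n .
\]
Both bounds are $O(\rho\delta_n)$, which is small compared with $\rho$. Therefore $\|(\bY^\T\bA\bY)^{-1}-(\bY^\T\bP\bY)^{-1}\|\lesssim\rho^{-2}\sqrt{\rho\log n}/n$. Replacing the factors one at a time proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this section $c,C$ denote positive constants that depend only on $K$ and $Z$ and may change from line to line. We take $\kappa_0,c_0$ small and $C_0$ large; in particular, $R\delta_n$ is small.

\subsection{Two simplices}\label{app:setup}
We use pairs of community matrices $\bB^0$ and $\bB^1=\bT\bB^0\bT^\T$ with entries in $[0,\rho/2]$, where $\bT\ones=\ones$ and $\|\bT-\bI\|\le Ct$ for a small $t$. Put $\vv_k^0=\ev_k$ and $\vv_k^1=\bT^\T\ev_k$. For $h\in\{0,1\}$, let $\cS^h$ be the convex hull of $\vv_1^h,\dots,\vv_K^h$.

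Give each node a \emph{position} $\xv_i$, and join $i$ and $j$ with probability $\xv_i^\T\bB^0\xv_j$. If all positions lie in $\cS^h$, this is an MMSB with community matrix $\bB^h$, whose memberships are the barycentric coordinates in $\cS^h$. The coordinates of a bounded point in $\cS^0$ and in $\cS^1$ differ by $O(t)$.

In every construction, at least $n/2$ nodes are \emph{bulk} nodes, spread evenly over the $K$ positions $(\ev_k+\ones/K)/2$. In both simplices their coordinates are at least $1/(4K)$, and they ensure $\lambda_K(\bTh^\T\bTh)\ge cn$. Every column of $\bB^h$ will have an entry at least $c\rho$, so all edge probabilities at a bulk node are at least $c\rho$. The other nodes form groups close to the vertices. As $R\delta_n$ is small, Condition~\ref{cond:sep} for community $k$ counts only the non-pure nodes placed close to the $k$-th vertex.

Positions will be random and independent. Suppose that, for $h=0,1$, prior $h$ is supported in $\cS^h$ and produces a model of the class with probability at least $0.9$. Suppose also that the two marginal laws of $\bA$ are within total variation distance $1/4$. Then
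\begin{equation}\label{eq:lecam}
 \inf_{\widehat\bB}\sup\PP\bigl(\cL(\widehat\bB,\bB)\ge\tfrac12\cL(\bB^0,\bB^1)\bigr)\ge\tfrac14 .
\end{equation}
Indeed, the two events $\cL(\widehat\bB,\bB^h)<\cL(\bB^0,\bB^1)/2$ are disjoint. So for some $h$ the $h$-th event fails with probability at least $3/8$ under prior $h$, and $3/8-0.1>1/4$.

\subsection{Tilting the simplex within a pattern}
Fix an invertible symmetric $\bB_*$ that vanishes exactly on $Z$. After scaling and a small perturbation, its other entries on and above the diagonal are distinct numbers in $(0,1/2)$. There are at least two of them, because $\bB_*$ has no zero row and $Z$ is not exceptional.

If symmetric matrices $\bB^0/\rho$ and $\bB^1/\rho$ are close enough to $\bB_*$, and $\bB^0$ is constant on $Z$, then
\begin{equation}\label{eq:perm}
 \cL(\bB^0,\bB^1)=\|\bB^0-\bB^1\|_{\mathrm F}.
\end{equation}
Indeed, a permutation that changes $\bB_*$ gives a distance at least $c\rho$. A permutation that preserves $\bB_*$ fixes every unordered pair outside $Z$, so it preserves $\bB^0$.

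\begin{lemma}\label{lem:tilt}
For $0\le q\le c\rho$ and $0\le t\le c$ there are $\bB^0,\bB^1,\bT$ as in Section~\ref{app:setup} with $\cL(\bB^0,\bB^1)\ge c\rho t$. Both $\bB^0$ and $\bB^1$ equal $q$ on $Z$, have their other entries in $[c\rho,\rho/2]$, and have singular values at least $c\rho$.
\end{lemma}
\begin{proof}
On the space of matrices $\bD$ with $\bD\ones=0$, define $\Phi(\bD)=(\bI+\bD)\bB_*(\bI+\bD)^\T$. Its differential at zero is $\Phi'(\bD)=\bD\bB_*+\bB_*\bD^\T$. Put $\wv=\bB_*^{-1}\ones$. Every symmetric $\bE$ with $\wv^\T\bE\wv=0$ is in the range of $\Phi'$. To see this, take
\[
 \bX=\frac12\Bigl(\bE+\frac{\wv\wv^\T\bE-\bE\wv\wv^\T}{\|\wv\|_2^2}\Bigr),\qquad \bD=\bX\bB_*^{-1}.
\]
Then $\bD\ones=\bX\wv=0$ and $\Phi'(\bD)=\bX+\bX^\T=\bE$.

Choose $k$ with $w_k\ne0$. Since $(\bB_*\wv)_k=1$, there is $l$ with $(k,l)\notin Z$ and $w_l\ne0$. So the equation $\wv^\T\bE\wv=0$ can always be met by adjusting $\bE_{kl}=\bE_{lk}$. This has two consequences. First, $\bD\mapsto\Phi'(\bD)|_Z$ maps onto the symmetric arrays indexed by $Z$. Second, as there is another free entry outside $Z$, some $\bE=\Phi'(\bD_1)\ne0$ vanishes on $Z$.

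By the implicit function theorem, there is a smooth family $\bD(t,u)$ near $(0,0)$ such that $\bD(0,0)=0$, $\partial_t\bD(0,0)=\bD_1$, and $\Phi(\bD(t,u))$ equals $u$ on $Z$. With $u=q/\rho$, set
\[
 \bB^0=\rho\,\Phi(\bD(0,u)),\qquad \bB^1=\rho\,\Phi(\bD(t,u)),\qquad \bT=(\bI+\bD(t,u))(\bI+\bD(0,u))^{-1}.
\]
Then $\bB^1-\bB^0=\rho t\,(\bE+O(t+u))$. The claims follow from continuity and~\eqref{eq:perm}.
\end{proof}

\subsection{Hiding a pure node}
The next lemma is an explicit form of the Chebyshev construction behind the priors in~\cite{WY,CDRV}.

\begin{lemma}\label{lem:moments}
Let $r\ge2$ be an integer, $0<\eta\le1$ and $a=\eta/(4r^2)$. There are probability measures $\mu$ on $\{0\}\cup[a,1]$ and $\nu$ on $[a,1]$ with the same first $r$ moments such that $\mu(\{0\})\ge1-\eta$ and $\nu(\{a\})\ge1-\eta$.
\end{lemma}
\begin{proof}
Let $T_r$ be the Chebyshev polynomial and $f(x)=T_r\bigl(\frac{1+a-2x}{1-a}\bigr)$. There are points $a=x_0<\dots<x_r=1$ with $f(x_j)=(-1)^j$. By Lagrange interpolation, every polynomial $p$ of degree at most $r$ satisfies
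\[
 p(0)=\sum_jw_jp(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.
\]
Here $w_0\ge1$ and $w_j$ has sign $(-1)^j$. Taking $p=1$ and $p=f$ gives $\sum_jw_j=1$ and
\[
 \sum_j|w_j|=f(0)=\cosh(2r\operatorname{artanh}\sqrt a)\le\cosh(1.1\sqrt\eta)\le1+\eta .
\]
So $W=\sum_jw_j^+=1+\sum_jw_j^-$ is at most $1+\eta/2$. Writing $[x]$ for the unit mass at $x$, take $\mu=([0]+\sum_jw_j^-[x_j])/W$ and $\nu=\sum_jw_j^+[x_j]/W$.
\end{proof}

Let $\mu_{\vv,\zv}$ and $\nu_{\vv,\zv}$ be the images of $\mu$ and $\nu$ under $x\mapsto\vv+x(\zv-\vv)$.

\begin{lemma}\label{lem:swap}
Consider two product priors supported in $\cS^h$ that differ only in the law of $\xv_i$. Let the difference be $\gamma(\mu_{\vv,\zv}-\nu_{\vv,\zv})$, where $|\gamma|\le1$ and $\vv,\zv\in\cS^h$. Suppose that almost surely
\begin{equation}\label{eq:info}
 I:=\sum_{j\ne i}\frac{\bigl((\zv-\vv)^\T\bB^0\xv_j\bigr)^2}{\zv^\T\bB^0\xv_j}\le\frac r{50},
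\end{equation}
where $0/0=0$. Then the two laws of $\bA$ are within total variation distance $3\cdot2^{-r}$.
\end{lemma}
\begin{proof}
Condition on all other positions. Only the edges at $i$ then matter. Put $p_j=\zv^\T\bB^0\xv_j\le1/2$ and $d_j=(\zv-\vv)^\T\bB^0\xv_j$. If $p_j=0$, then $d_j=0$ and the edge is always absent, so we discard it. Let $Q$ be the law of $(\bA_{ij})_{j\ne i}$ when $\xv_i=\zv$. When $\xv_i=\vv+x(\zv-\vv)$, the density of these edges with respect to $Q$ is
\[
 \Lambda_x=\prod_{j\ne i}\bigl(1+(x-1)\xi_j\bigr)=\sum_{\ell\ge0}(x-1)^\ell H_\ell,
 \qquad \xi_j=\frac{d_j(\bA_{ij}-p_j)}{p_j(1-p_j)},
\]
where $H_\ell$ is the $\ell$-th elementary symmetric polynomial in the $\xi_j$. Under $Q$ the $\xi_j$ are independent and centered, and their variances sum to at most $2I$. So the $H_\ell$ are orthogonal and $\mathbb E_QH_\ell^2\le(2I)^\ell/\ell!$.

For $b\in\{0,1\}$, the probability $f_b(x)$ that the loop $\bA_{ii}$ equals $b$ is a quadratic polynomial in $x$. The signed measures $\zeta_b=f_b\cdot(\mu-\nu)$ thus annihilate polynomials of degree at most $r-2$, and their total masses $|\zeta_b|([0,1])$ sum to at most $2$. The total variation distance is therefore at most
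\[
 \frac12\sum_b\Bigl\|\int\Lambda_x\,\zeta_b(dx)\Bigr\|_{L^2(Q)}\le\Bigl(\sum_{\ell\ge r-1}\frac{(2I)^\ell}{\ell!}\Bigr)^{1/2}.
\]
For $\ell\ge r-1\ge r/2$ the summand is at most $(2eI/\ell)^\ell\le4^{-\ell}$, which gives the claim.
\end{proof}

We take $r=\lceil\log_2(48Km)\rceil$. Then up to $4Km$ successive applications of Lemma~\ref{lem:swap} change the law of $\bA$ by at most $1/4$ in total variation. Note that $r/(n\rho)$ is small by~\eqref{eq:range}.

\subsection{Constructing hypotheses}
It suffices to obtain each of the two terms in Theorem~\ref{thm:lower} separately. For the second term we may assume $N\ge1$, and we use Lemma~\ref{lem:moments} with
\[
 \eta=\frac{\min\{N,m\}}{40Km}.
\]
Suppose that each of the $2m$ nodes of a group is pure with probability at least $1-2\eta$. By Markov's inequality, the group has more than $\min\{N,m\}$ non-pure nodes with probability at most $1/(10K)$. So with at most $K$ such groups, Conditions~\ref{cond:Theta} and~\ref{cond:sep} hold with probability at least $0.9$.

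\medskip\noindent\textbf{Case 1. The term $\sqrt{\rho/(nm)}$.}
This extends the two-point bound of~\cite{NP} to a prescribed pattern. Take the matrices of Lemma~\ref{lem:tilt}. Under hypothesis $h$, put $m$ nodes at each $\vv_k^h$ and the rest in the bulk. An edge probability does not depend on $h$ if both endpoints are in the bulk, or if both are pure with labels $(k,l)\in Z$. At most $Kmn$ pairs remain. Their probabilities lie in $[c\rho,1/2]$ and change by at most $C\rho t$. The Kullback--Leibler divergence is thus at most $Cmn\rho t^2$. Take $t=c/\sqrt{mn\rho}$ and apply Pinsker's inequality and~\eqref{eq:lecam}.

\medskip\noindent\textbf{Case 2. The second term for a Sperner pattern.}
Put $L=c_1\sqrt r\,\psi/\rho$ and $t=c_2aL$ with small constants $c_1,c_2$, and take the matrices of Lemma~\ref{lem:tilt}. Note that $L\le c_1\sqrt{r/(n\rho)}$ is small. Fix $k$, write $\vv^h=\vv_k^h$, and define
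\[
 \zv^0=(1-L)\ev_k+L\ones/K,\qquad \uv=\vv^0+a(\zv^0-\vv^0),\qquad \zv^1=\vv^1+(\uv-\vv^1)/a .
\]
Then $\zv^1-\zv^0=(1/a-1)(\vv^0-\vv^1)=O(c_2L)$. For small $c_2$, in both simplices the coordinates of $\uv$ are at least $aL/(2K)$, and those of $\zv^0$ and $\zv^1$ are at least $L/(2K)$. Hence the segments $[\uv,\zv^0]$ and $[\uv,\zv^1]$ lie in $\cS^0\cap\cS^1$.

Write $\mu^h=\mu_{\vv^h,\zv^h}$ and $\nu^h=\nu_{\vv^h,\zv^h}$. Both $\nu^0$ and $\nu^1$ have an atom of mass at least $1-\eta$ at $\uv$. So
\[
 \pi^0=\frac{\mu^0+\nu^1-(1-\eta)[\uv]}{1+\eta},\quad
 \pi^*=\frac{\nu^0+\nu^1-(1-\eta)[\uv]}{1+\eta},\quad
 \pi^1=\frac{\nu^0+\mu^1-(1-\eta)[\uv]}{1+\eta}
\]
are probability measures. The measure $\pi^*$ is supported in $\cS^0\cap\cS^1$. The measure $\pi^h$ is supported in $\cS^h$ and gives mass at least $1-2\eta$ to $\vv^h$. Under prior $h$, for each $k$ we draw $2m$ positions from the corresponding $\pi^h$, and we put the remaining nodes in the bulk.

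Change the laws from $\pi^h$ to $\pi^*$ one node at a time. Each step is of the kind in Lemma~\ref{lem:swap}, with $\gamma=1/(1+\eta)$. The numerators in~\eqref{eq:info} are at most $C\rho^2L^2$. For bulk nodes the denominators are at least $c\rho$. For the other nodes they are at least $\max\{q,c\rho L\}$: all entries of $\bB^h$ are at least $q$, its column sums are at least $c\rho$, and the coordinates of $\zv^h$ are at least $L/(2K)$. Hence
\[
 I\le Cn\rho L^2+Cm\min\{(\rho L)^2/q,\ \rho L\}\le Cc_1r .
\]
For the first summand we used $\psi\le\sqrt{\rho/n}$, and for the second $\psi\le2\max\{\sqrt{q/m},1/m\}$. So~\eqref{eq:info} holds for small $c_1$. Passing from prior $0$ to $\pi^*$ and then to prior $1$ takes $4Km$ steps. Thus~\eqref{eq:lecam} applies, with
\[
 \cL(\bB^0,\bB^1)\ge c\rho aL\ge c\,\eta\,\psi\,r^{-3/2}.
\]

\medskip\noindent\textbf{Case 3. The second term for a pattern that is not Sperner.}
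Let $Z_k\subseteq Z_{k'}$ with $k\ne k'$. Put
\[
 \bB^0=\rho\bB_*,\qquad L=c_1\sqrt{r/(n\rho)},\qquad t=aL,\qquad \zv=\ev_k+L(\ev_{k'}-\ev_k).
\]
Move only the $k$-th vertex, to $\vv_k^1=\ev_k+t(\ev_{k'}-\ev_k)$. This changes only row and column $k$ of the community matrix:
\[
 \bB^1_{kl}=(1-t)\bB^0_{kl}+t\bB^0_{k'l}\quad(l\ne k),\qquad
 \bB^1_{kk}=(1-t)^2\bB^0_{kk}+2t(1-t)\bB^0_{k'k}+t^2\bB^0_{k'k'} .
\]
The matrix $\bB^1$ still vanishes on $Z$. This is clear for $l\ne k$. If $k\in Z_k$, then $k\in Z_{k'}$, so $k'\in Z_k\subseteq Z_{k'}$ by symmetry, and all three terms of $\bB^1_{kk}$ vanish. Rows $k$ and $k'$ of $\bB_*$ differ, so~\eqref{eq:perm} gives $\cL(\bB^0,\bB^1)\ge c\rho t$.

Draw $2m$ positions from $\mu_{\ev_k,\zv}$ under prior $0$ and from $\nu_{\ev_k,\zv}$ under prior $1$. The latter law is supported in $\cS^1$ and has its large atom at $\vv_k^1$. Put $m$ nodes at every other vertex and the rest in the bulk. The inclusion $Z_k\subseteq Z_{k'}$ gives $\ev_{k'}^\T\bB^0\xv\le C\ev_k^\T\bB^0\xv$ for all $\xv\in\cS^0$. So each summand in~\eqref{eq:info} is at most $C\rho L^2$, and $I\le Cc_1^2r$. For small $c_1$, Lemma~\ref{lem:swap} and~\eqref{eq:lecam} give a lower bound of order $\rho t\ge c\,\eta\,r^{-3/2}\sqrt{\rho/n}$. This completes the proof of Theorem~\ref{thm:lower}. \qed

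\section{Proof of Theorem~\ref{thm:diag}}\label{app:diag}

\subsection{Upper bound}
Write $b_k=\bB_{kk}$ and $\Delta=\log n/\sqrt{M_1M_2}$. We use the runs and the median rule of Algorithm~\ref{alg:main}, so it suffices to reach error $O(\Delta)$ in a good run. The estimate in line~\ref{line:prelim} has error $O(\rho\delta_n)$, and we use it if $\Delta\ge\rho\delta_n$. Assume from now on that $\Delta<\rho\delta_n$. Then $\Delta/\rho$ is small and $M_2=m_2>\sqrt{n/\rho}$. Since $M_1\le m_2\le n$, each of $n^{-1}\log n$, $m_2^{-1}\log n$ and $\sqrt{\rho\log n/(nm_2)}$ is at most $\Delta$.

\medskip\noindent\textbf{Step 1. Selection.}
We do not know which label of the pilot corresponds to the first community, so we try each guess $g\in[K]$. For $l\ne g$ and $j\ne l$, compute $S_{lj}$ by Algorithm~\ref{alg:ref}. Use size $\lceil m_2/(4J)\rceil$ if $j\ne g$, and size $\lceil m_1/(4J)\rceil$ if $j=g$. Omit $j=g$ when $m_1<\sqrt{n/\rho}$. Set $\cF_g=\cC_g\cap V_2$ and
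\[
 \cF_l=\bigl\{i\in\cC_l\cap V_2:\ \bar A(i,S_{lj})\le C_3\log n/|S_{lj}|\ \text{ for all these } j\bigr\},\qquad l\ne g .
\]
Accept $g$ if all steps are defined and $|\cF_l|\ge m_2/2$ for all $l\ne g$. For the correct guess, Lemma~\ref{lem:ref} applies with $q=0$. By~\eqref{eq:B2}, for large $C_3$, w.h.p.\ $\cF_l\supset\cP_l\cap V_2$. So the correct guess is accepted.

Now fix any accepted $g$, correct or not. By~\eqref{eq:candprop}, $\bar P(i,S_{lj})\ge\kappa\rho\,\theta_{ij}/2$. By~\eqref{eq:B2}, w.h.p.\ $\bar P(i,S_{lj})\lesssim\log n/|S_{lj}|$ for all $i\in\cF_l$. Let $y_l$ be the $g$-th coordinate of $\bth(\cF_l)$. We obtain
\begin{equation}\label{eq:impur}
 \rho\,\theta_{ij}\lesssim\frac{\log n}{m_2}\quad(i\in\cF_l,\ j\ne l,g),\qquad
 \rho y_l\lesssim\frac{\log n}{M_1},\qquad y_l\lesssim\delta_n .
\end{equation}
The last bound is~\eqref{eq:candprop}, and it implies the middle one when $j=g$ was omitted.

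Let $\widehat{\mathbf G}$ be the estimate~\eqref{eq:nystrom} for these sets. By Lemma~\ref{lem:nystrom}, \eqref{eq:impur} and $\rho\delta_n^2\le\Delta$,
\begin{equation}\label{eq:G}
 \widehat{\mathbf G}_{gg}=b_g+O(\rho\delta_n),\qquad \widehat{\mathbf G}_{ll}=b_l(1-2y_l)+O(\Delta)\quad(l\ne g).
\end{equation}

\medskip\noindent\textbf{Step 2. Measuring the remaining impurity.}
Put $w_l=\min_{i\in\cF_g}\bar A(i,\cF_l)$, $p=b_gy_l$ and $\lambda=m_2^{-1}\log n$. Every $i\in\cF_g$ satisfies
\[
 \bar P(i,\cF_l)\ge b_g\theta_{ig}y_l\ge p-O(\rho\delta_n^2)\ge p-O(\lambda).
\]
Write $\bar P(i,\cF_l)=p+z_i$. By~\eqref{eq:B2}, w.h.p., for all $i\in\cF_g$,
\[
 |\bar A(i,\cF_l)-p-z_i|\le\tfrac12|z_i|+O(\sqrt{p\lambda}+\lambda).
\]
The run is good, so $\cF_g$ contains a pure node of community $g$, for which $z_i=0$. Therefore $|w_l-p|\lesssim\sqrt{p\lambda}+\lambda\lesssim\Delta$ by~\eqref{eq:impur}. It follows that $\widehat y_l=w_l/\widehat{\mathbf G}_{gg}$ satisfies $\rho|\widehat y_l-y_l|\lesssim\Delta+\rho\delta_ny_l\lesssim\Delta$.

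\medskip\noindent\textbf{Step 3. The estimate.}
With $\widehat\omega$ from Lemma~\ref{lem:nystrom}, output the diagonal matrix with entries
\[
 \widehat b_l=\frac{\widehat{\mathbf G}_{ll}}{1-2\widehat y_l}\quad(l\ne g),\qquad
 \widehat b_g=\Bigl(\widehat\omega-\sum_{l\ne g}1/\widehat b_l\Bigr)^{-1}.
\]
By~\eqref{eq:G}, $|\widehat b_l-b_l|\lesssim\Delta$ for $l\ne g$. Since $\widehat\omega=\sum_k1/b_k+O(\Delta/\rho^2)$, we get $1/\widehat b_g=1/b_g+O(\Delta/\rho^2)$. Hence $|\widehat b_g-b_g|\lesssim\Delta$. \qed

\subsection{Lower bound}
We use the framework of Section~\ref{app:setup} with $\bB^0=\rho\bI/4$ and
\[
 \vv_1^1=\frac{\ev_1+t\ev_2}{1+t},\qquad \vv_2^1=\frac{\ev_2-t\ev_1}{1-t},\qquad \vv_k^1=\ev_k\quad(k\ge3).
\]
These vectors are orthogonal, so $\bB^1$ is diagonal. Its first entry is $\frac\rho4(1+t^2)/(1+t)^2$, and hence $\cL(\bB^0,\bB^1)\ge c\rho t$. Apply Lemma~\ref{lem:moments} with $\eta=1/40$ and $r=\lceil\log_2(48Km_2)\rceil$. For a small constant $c_1$, define $L_1,L_2,t$ by
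\[
 L_2=\frac{c_1}{\rho M_1},\qquad L_1=\frac{c_1\sqrt a}{\rho\sqrt{M_1M_2}},\qquad \frac t{1+t}=aL_1 .
\]
Then $n\rho L_2^2\le c_1^2$, $L_1\le\sqrt aL_2$, and $t/(1-t)\le2aL_1\le aL_2/2$.

We form three groups. The first has $2m_1$ nodes on the segment from $\ev_1$ to $\ev_1+L_1(\ev_2-\ev_1)$. The second and third have $2m_2$ nodes each, on the segment from $\vv_2^h$ to $\vv_2^h+L_2(\ev_1-\ev_2)$ with $h=0$ and $h=1$ respectively. Each community $k\ge3$ gets $m_k$ pure nodes, and the remaining nodes are in the bulk. Positions in a group are drawn from the image of $\mu$ or of $\nu$ on its segment. Consider the chain of priors
\[
 (\mu,\mu,\nu)\ \longrightarrow\ (\mu,\nu,\nu)\ \longrightarrow\ (\nu,\nu,\nu)\ \longrightarrow\ (\nu,\nu,\mu).
\]
Under $\nu$, a position in the second or third group has first entry at least $aL_2/2$. A position in the first group lies between $\vv_1^1$ and $\ev_2$, with the large atom at $\vv_1^1$. So the first three priors are supported in $\cS^0$ and the last two in $\cS^1$. By Markov's inequality, the first prior and the last prior each give a model in $\mathcal D$ with probability at least $1-4\eta=0.9$.

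We move along the chain one node at a time and check~\eqref{eq:info}. Pure nodes of communities $k\ge3$ contribute zero. For bulk nodes and for nodes near the same vertex, the denominator is at least $c\rho$. The points $(1-x)\ev_1+x\ev_2$ and $y\ev_1+(1-y)\ev_2$ are joined with probability $\frac\rho4\bigl((1-x)y+x(1-y)\bigr)$, which is at least $\rho y/8$ for $x,y\in[0,1/2]$.

At the first and third arrows, the far end $\zv$ of the segment has $y\ge L_2/2$. Hence
\[
 I\le C\bigl(n\rho L_2^2+m_1\rho L_2\bigr)\le Cc_1 .
\]
At the second arrow, all nodes of the second and third groups have $y\ge aL_2/2$. Hence
\[
 I\le C\Bigl(n\rho L_1^2+\frac{m_2\rho L_1^2}{aL_2}\Bigr)\le Cc_1 .
\]
For small $c_1$, Lemma~\ref{lem:swap} applies at each of the $2m_1+4m_2\le4Km_2$ steps. Inequality~\eqref{eq:lecam} now gives a lower bound of order
\[
 \rho t\ge\rho aL_1=\frac{c_1a^{3/2}}{\sqrt{M_1M_2}}\ge\frac{c}{\sqrt{M_1M_2}\,\log^3(2m_2)} .
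\]
This completes the proof of Theorem~\ref{thm:diag}. \qed

\section{Tools}\label{app:tools}
We use Bernstein's inequality in two forms. For fixed vectors $\uv,\vv$, fixed nonempty sets $S,S'$ and $x>0$, each of the following holds with probability at least $1-2e^{-x}$, where $C$ is an absolute constant:
\begin{align}
 |\uv^\T(\bA-\bP)\vv|&\le C\bigl(\sqrt{\rho x}\,\|\uv\|_2\|\vv\|_2+x\|\uv\|_\infty\|\vv\|_\infty\bigr),\label{eq:B1}\\
 |\bar A(S,S')-\bar P(S,S')|&\le C\Biggl(\sqrt{\frac{\bar P(S,S')\,x}{|S||S'|}}+\frac{x}{|S||S'|}\Biggr).\label{eq:B2}
\end{align}
The sets may overlap, since each independent entry of $\bA$ is counted at most twice.

\begin{lemma}[Theorem 5.2 of \cite{LR} and the Davis--Kahan theorem]\label{lem:spectral}
Let $\bA$ be the adjacency matrix of a graph on $n$ nodes with independent edges and mean $\bP$, where $\max_{ij}\bP_{ij}\le\rho$ and $n\rho\ge\log n$. For each $\varepsilon>0$, we have $\|\bA-\bP\|\le C(\varepsilon)\sqrt{n\rho}$ with probability at least $1-n^{-\varepsilon}$. Suppose further that $\bP$ has rank $K$ and that its least nonzero singular value $\sigma$ is at least $4\|\bA-\bP\|$. Then the matrices $\widehat\bU,\bU$ of the $K$ leading eigenvectors of $\bA,\bP$ satisfy $\|\widehat\bU-\bU\bO\|_{\mathrm F}\le C\sqrt K\|\bA-\bP\|/\sigma$ for some orthogonal $\bO$.
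\end{lemma}

SPA repeats the following step $K$ times: it picks the row of largest Euclidean norm and projects all rows onto the orthogonal complement of that row.

\begin{lemma}[\cite{GV}]\label{lem:spa}
Let $\bF\in\mathbb R^{K\times K}$ be invertible and put $\Gamma=1+80\|\bF\|^2/\sigma_{\min}^2(\bF)$. Let the probability vectors $\bth_i$ include $\ev_1,\dots,\ev_K$, and suppose that
\[
 \max_i\|\bX_i-\bth_i^\T\bF\|_2\le\epsilon<\frac{\sigma_{\min}(\bF)}{4\sqrt K\,\Gamma}.
\]
Then the rows $\bX_i$ picked by SPA are, in some order, within distance $\Gamma\epsilon$ of the rows of $\bF$.
\end{lemma}

\end{document}
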